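\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Om}{\mathcal{O}}
\newcommand{\ITE}{\mathrm{ITE}}

\begin{document}

\title{Individual Treatment Effect: How Far Are Sharp Bounds from the Identified Set?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A randomized experiment identifies the marginals of the potential outcomes, but only a set of possible distributions for the individual treatment effect (ITE). This set is usually summarized by valid prediction sets and by sharp bounds on the probability mass function (pmf) and cumulative distribution function (cdf). We determine how much such summaries can miss, in total variation distance and in the worst case over the marginals. For outcomes with $n$ levels, any list of $e^{o(n)}$ sharp bounds on probabilities or expectations can admit a distribution at distance $1-o(1)$ from the identified set. Imposing the sharp bounds on every event reduces the worst case over all marginals to exactly $1/3$. More generally, imposing the sharp joint bounds for every partition of the ITE values into $m$ cells reduces it to exactly $1/(2m-1)$. The upper bound holds for arbitrary real outcomes, and explicit ordinal examples approach it as the number of levels grows. The constant stays the same if we add the average treatment effect and the sharp bounds on all convex functions of the ITE. Finally, for contrasts of $K$ potential outcomes, the worst case left by event bounds is at most $1/e$, with equality if and only if $K\ge 6$.
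\end{abstract}

\section{Introduction}

The individual treatment effect (ITE) is never observed, and even its distribution is in general not identified by a randomized trial. Inference therefore takes the form of prediction sets \citep{lei} or of bounds. \citet{zr25} study the limits of both when the two marginal distributions are known. They find the best valid prediction intervals for a binary outcome and derive sharp bounds on the pmf of the ITE. They also observe that these pmf bounds follow from the cdf bounds for a binary outcome, but improve on them in general. This suggests a sequence of further improvements: from points and half lines to arbitrary events, and from single events to joint bounds on several. We ask how close this sequence comes to the set of ITE distributions that the trial actually allows.

Sharp cdf bounds go back to \citet{makarov} and \citet{rusch}; see \citet{fan} and \citet{zr24} for treatment effects. It is known that they need not hold with equality simultaneously \citep{firpo}, and \citet{marx} shows by counterexample that the standard bounds do not characterize the identified set. \citet{cote} compare worst-case expectations with integrals of worst-case event probabilities. The closest work is that of \citet{ck}, which builds on \citet{mao}. For two uniform marginals, they characterize the possible distributions of the sum by joint tail bounds. They show that no fixed number of thresholds suffices, and report that the shortest exact description on a grid has superpolynomial length. These results rule out simple \emph{exact} descriptions. Our results concern approximate descriptions as well, allow arbitrary events in place of tails, and give the exact size of the gap. Our main theorem is also related to the work of \citet{lovasz} and \citet{ahk} on covers of hypergraphs. For finitely supported outcomes, its upper bound for $m=2$ follows from Lov\'asz's theorem (Remark~\ref{rem:lovasz}). To our knowledge, the upper bound for $m\ge3$ and the matching examples for all $m\ge2$ are new.

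In Section~\ref{sec:binary}, we define the gap and compute it for a binary outcome, where the pmf bounds and the average treatment effect (ATE) together are exact. In Section~\ref{sec:short}, we show that for some ordinal marginals exponentially many bounds are needed to get any nontrivial guarantee. Section~\ref{sec:main} contains the main result: the joint bounds for all partitions into $m$ cells leave a worst-case gap of exactly $1/(2m-1)$, with or without the ATE. In Section~\ref{sec:K}, we consider contrasts of more than two potential outcomes. Section~\ref{sec:disc} gives a numerical example and discusses the implications.

\section{The limits of sharp bounds in the binary treatment and outcome model}\label{sec:binary}

Let $Y_1,Y_0$ be the potential outcomes under treatment and control, and let $\ITE=Y_1-Y_0$. We work in the large sample limit of a randomized trial. Thus the marginal laws $\mu_1,\mu_0$ of $Y_1,Y_0$ are known and their joint law is unrestricted. We write $Qh=\int h\,dQ$ and $x_+=\max\{x,0\}$.

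\subsection{Definition of the identified set and its outer approximations}

The \emph{identified set} $\I$ consists of the laws of $Y_1-Y_0$ under all joint distributions with the given marginals. The sharp upper bound on the expectation of a bounded Borel function $h$ of the ITE is
\[
U(h)=\sup_{R\in\I}Rh .
\]
For an event $S$ we put $U(S)=U(\mathbf 1_S)$. A lower bound for $h$ is an upper bound for $-h$, so lower bounds need no separate notation.

\begin{definition}
For $m\ge2$, let $\Om_m$ be the set of laws $Q$ on $\mathbb R$ such that $Qh\le U(h)$ for every Borel function $h$ taking at most $m$ values.
\end{definition}

Clearly $\Om_2\supseteq\Om_3\supseteq\dots\supseteq\I$. A law belongs to $\Om_2$ when it obeys the sharp bounds on every event, including all pmf and cdf bounds. A set $S$ is a valid $(1-\alpha)$ prediction set exactly when $U(S^c)\le\alpha$. Hence $Q\in\Om_2$ also means that every valid prediction set, at every level, has at least its nominal coverage under $Q$.

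By separation in $\mathbb R^m$, we have $Q\in\Om_m$ if and only if, for each partition $S_1,\dots,S_m$ of the line, $(Q(S_1),\dots,Q(S_m))$ lies in the closure of $\{(R(S_1),\dots,R(S_m)):R\in\I\}$. For instance, a law in $\Om_3$ gives jointly feasible proportions of people hurt, unaffected and helped.

We measure the error of a candidate law $Q$ by
\[
d(Q,\I)=\inf_{R\in\I}\,\sup_S|Q(S)-R(S)| .
\]
This is the fraction of the population whose effects must be changed before $Q$ becomes compatible with the trial. For every Borel function $g$ with values in $[0,1]$,
\begin{equation}\label{eq:easy}
d(Q,\I)\ge Qg-U(g).
\end{equation}
Adding a constant to one potential outcome translates $\I$ and $\Om_m$ and leaves distances unchanged. We use this freely to place outcomes in $\{0,\dots,n-1\}$.

\subsection{When do the pmf bounds determine the identified set?}

For a binary outcome the ITE lies in $\{-1,0,1\}$. Every nontrivial event is then a point or the complement of a point, so $\Om_2$ is described by the pmf bounds of \citet{zr25}.

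\begin{proposition}\label{prop:binary}
If the outcome is binary and $Q\in\Om_2$, then
\[
d(Q,\I)=\tfrac12\,\bigl|Q(\{1\})-Q(\{-1\})-\mathrm{ATE}\bigr|\le\tfrac14 ,
\]
and the value $1/4$ occurs. In particular, the pmf bounds and the ATE together characterize $\I$.
\end{proposition}

\begin{proof}
Let $q_j=P(Y_j=1)$. The members of $\I$ are the laws $R_s$ with $R_s(\{-1\})=s$ and $R_s(\{1\})=s+\mathrm{ATE}$. By the Fr\'echet inequalities, $s$ ranges over an interval of length $\min\{q_0,q_1,1-q_0,1-q_1\}\le1/2$. The pmf bounds place both $s_1=Q(\{1\})-\mathrm{ATE}$ and $s_2=Q(\{-1\})$ in this interval. For $s=(s_1+s_2)/2$, the distance from $Q$ to $R_s$ is $|s_1-s_2|/2$. Inequality \eqref{eq:easy} with $g(\delta)=(1\pm\delta)/2$ on $[-1,1]$ shows that no member of $\I$ is closer. The value $1/4$ occurs when $q_0=q_1=1/2$ and $Q$ is uniform on $\{0,1\}$.
\end{proof}

\section{Beyond binary outcomes: short lists of bounds}\label{sec:short}

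\subsection{Can a short list of sharp bounds suffice?}

For an outcome with $n$ levels there are $O(n)$ pmf and cdf bounds and $O(n^2)$ bounds on intervals. The next result shows that all of these, and any other list of subexponential length, can miss almost everything. The list may be chosen after seeing the marginals.

\begin{theorem}\label{thm:short}
Let $r\ge3$ and $k\ge1$ be integers and let $n=kr^3$. There are marginals on $\{0,\dots,n-1\}$ with the following property. For any functions $h_1,\dots,h_M$ with $M<\exp(2n/r^6)$, there is a law $Q$ on the possible ITE values whose mean is the ATE, which satisfies $Qh_l\le U(h_l)$ for every $l$, and for which
\[
d(Q,\I)\ge1-2/r .
\]
\end{theorem}

If $\log M=o(n)$, we may let $r$ grow slowly with $n$, and the distance tends to $1$.

\subsection{Proof of Theorem \ref{thm:short}}

We construct marginals that allow a small fraction of the population to be rearranged in many ways. A law that rearranges everyone at random is then far from $\I$, but is unlikely to violate any given bound. Comparing a random point with a union bound over facets is a standard device in convex geometry \citep{ball}.

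Let $\lambda$ be the law of the difference of two independent uniform variables on $\{0,\dots,r-1\}$. Let $Y_1$ be uniform on $\{0,\dots,n-1\}$. Let $Y_0$ be drawn from $\lambda$ with probability $1/r$, and be $0$ otherwise. Adding $r-1$ to $Y_0$ at the end puts it in the required range.

Divide the values of $Y_1$ into $J=kr$ blocks by writing $y=jr^2+ir+x$, with $0\le j<J$ and $0\le i,x<r$. For $0\le s<r$ define
\[
f_s(y)=jr^2+ir+\bigl((i+s)\bmod r\bigr).
\]
Let $G_j$ be the uniform law on block $j$, and let $G_{j,s}$ be its image under $f_s$. Under $G_j$ the digits $i,x$ are independent and uniform. This gives two facts:
\begin{itemize}
\item[(a)] the average of $G_{j,s}$ over $s$ is $G_j$;
\item[(b)] for each $s$, the law of $y-f_s(y)$ under $G_j$ is $\lambda$.
\end{itemize}
Choose any set $H$ of $k$ blocks and any values $s_j$, $j\in H$. Set $Y_0=Y_1-f_{s_j}(Y_1)$ when $Y_1$ lies in a block $j\in H$, and $Y_0=0$ otherwise. By (b) this joint distribution has the correct marginals, so
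\begin{equation}\label{eq:feasible}
\frac1J\Bigl(\sum_{j\in H}G_{j,s_j}+\sum_{j\notin H}G_j\Bigr)\in\I .
\end{equation}

Now draw $s_0,\dots,s_{J-1}$ independently and uniformly, and let $Q=J^{-1}\sum_jG_{j,s_j}$. Since $\lambda$ has mean zero, (b) shows that the mean of $Q$ is the ATE. The support $S$ of $Q$ has $n/r$ points. Under every compatible joint distribution,
\[
P(\ITE\in S)\le P(Y_0\ne0)+P(Y_1\in S)\le 2/r .
\]
Hence $d(Q,\I)\ge1-2/r$ for every draw.

Fix a function $h$. Put $a_j(s)=G_{j,s}h-G_jh$ and $a_j^*=\max_sa_j(s)$. By (a), $a_j(s_j)$ has mean zero, and so $a_j^*\ge0$. Let $a$ be the $k$th largest of the $a_j^*$. The $k$ largest have sum $ka+\sum_j(a_j^*-a)_+$. By \eqref{eq:feasible}, the event $Qh>U(h)$ therefore implies
\begin{equation}\label{eq:violate}
\sum_ja_j(s_j)>ka+\sum_j(a_j^*-a)_+ .
\end{equation}
Let $\theta_j=a/a_j^*$ if $a_j^*>a$, and $\theta_j=1$ otherwise. Then $(1-\theta_j)a_j(s_j)\le(a_j^*-a)_+$, so \eqref{eq:violate} implies
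\[
\sum_j\theta_ja_j(s_j)>ka .
\]
Each term is at most $a$, so this is impossible if $a=0$. Suppose $a>0$. The $r$ equally likely values of each term sum to zero, so they lie in $[-(r-1)a,a]$. The terms are independent, and the inequality of \citet{hoeffding} bounds the probability by
\[
\exp\Bigl(-\frac{2k^2a^2}{Jr^2a^2}\Bigr)=\exp(-2n/r^6).
\]
A union bound over $h_1,\dots,h_M$ shows that some draw violates none of the bounds. \qed

\section{Sharp bounds on the distance to the identified set}\label{sec:main}

Theorem~\ref{thm:short} leaves open what can be achieved by using all events, or all partitions of a given size.

\begin{theorem}\label{thm:main}
Let $m\ge2$.
\begin{itemize}
\item[(i)] For arbitrary marginals on $\mathbb R$, every $Q\in\Om_m$ satisfies
\[
d(Q,\I)\le\frac1{2m-1}.
\]
\item[(ii)] Let $p\ge3m-2$ be prime and let $c=\lfloor(p-m+1)/(2m-1)\rfloor\ge1$. There are marginals on $\{0,\dots,p-1\}$ and a law $Q\in\Om_m$ with
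\[
d(Q,\I)\ge\frac cp>\frac1{2m-1}-\frac3{2p}.
\]
Moreover, the cdf of each $R\in\I$ differs from that of $Q$ by at least $c/p$ at some point.
\end{itemize}
\end{theorem}

Thus the worst case over all marginals is exactly $1/(2m-1)$, both in total variation and in the supremum distance between cdfs. Part (ii) also shows that, for a prime number $p$ of levels, an exact description can require partitions with more than $(p+2)/3$ cells.

\subsection{Proof of Theorem \ref{thm:main}}

We first record three known tools. We state the first for $K$ summands, for use in Section~\ref{sec:K}. The ITE is the case $X_1=Y_1$, $X_2=-Y_0$.

\begin{proposition}[Duality]\label{prop:dual}
Let $\I$ be the set of laws of $X_1+\dots+X_K$ with given marginals on $\mathbb R$.
\begin{itemize}
\item[(a)] $d(Q,\I)$ is the supremum of $Qg-U(g)$ over continuous $g:\mathbb R\to[0,1]$.
\item[(b)] For bounded continuous $g\ge0$, $U(g)$ is the infimum of $\sum_iEu_i(X_i)$ over bounded Borel $u_i\ge0$ satisfying $g(\sum_ix_i)\le\sum_iu_i(x_i)$ for all $x_1,\dots,x_K$.
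\end{itemize}
\end{proposition}

\begin{proof}
The total variation distance between $Q$ and $R$ is the supremum of $Qg-Rg$ over the functions in (a). The set $\I$ is convex and weakly compact, so (a) follows from the minimax theorem of \citet{sion}. Without the sign restriction, (b) is Kantorovich duality \citep{kellerer}. Since $g\ge0$, any feasible functions satisfy $\sum_i\inf u_i\ge0$. They can therefore be made nonnegative by adding constants that sum to zero.
\end{proof}

The second tool is a special case of the results of \citet{ww} on joint mixability. We include a short proof.

\begin{proposition}\label{prop:mix}
Consider finitely many bounded intervals, none longer than all the others combined. There are random variables, one uniform on each interval, whose sum always equals the sum of the midpoints.
\end{proposition}

\begin{proof}
By the length condition there is a closed polygon, possibly degenerate, whose side vectors $z_i\in\mathbb R^3$ have half the given lengths. Let $\omega$ be uniform on the unit sphere. By Archimedes' theorem, $\langle z_i,\omega\rangle$ is uniform on $[-|z_i|,|z_i|]$. These variables sum to zero, and we add the midpoints.
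\end{proof}

\begin{theorem}[Cauchy--Davenport; \citealp{davenport}]\label{thm:cd}
If $p$ is prime and $A,B$ are nonempty sets of residues modulo $p$, then $|A+B|\ge\min\{p,|A|+|B|-1\}$.
\end{theorem}

\subsubsection{The upper bound}

Put $\gamma=1/(2m-1)$. Let $g:\mathbb R\to[0,1]$ be continuous, and let $u,v\ge0$ satisfy $g(y_1-y_0)\le u(y_1)+v(y_0)$. By Proposition~\ref{prop:dual}, it suffices to show that $Qg\le\gamma+\mu_1u+\mu_0v$. We do this by rounding $g,u,v$ to randomly shifted grids.

Let $N_s(x)$ be the least integer $l\ge0$ with $x\le s+2\gamma l$. This is nondecreasing in $x$, and
\begin{equation}\label{eq:subadd}
N_{s+t}(x+y)\le N_s(x)+N_t(y).
\end{equation}
Also $N_s(x)=\sum_{l\ge0}\mathbf 1\{x>s+2\gamma l\}$. Hence, if $\xi$ is uniform on $[a,a+2\gamma]$,
\begin{equation}\label{eq:avg}
2\gamma\,EN_\xi(x)=\int_a^\infty\mathbf 1\{x>s\}\,ds=(x-a)_+ .
\end{equation}

Apply Proposition~\ref{prop:mix} to three copies of $[0,2\gamma]$. This gives $\xi_1,\xi_0$, each uniform on $[0,2\gamma]$, such that $\xi=\xi_1+\xi_0$ is uniform on $[\gamma,3\gamma]$. Since
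\[
g\le1=\gamma+2\gamma(m-1)\le\xi+2\gamma(m-1),
\]
the function $N_\xi\circ g$ takes values in $\{0,\dots,m-1\}$. Using $Q\in\Om_m$ and then \eqref{eq:subadd}, we obtain for each value of $(\xi_1,\xi_0)$
\[
Q(N_\xi\circ g)\le U(N_\xi\circ g)\le\mu_1(N_{\xi_1}\circ u)+\mu_0(N_{\xi_0}\circ v).
\]
Multiply by $2\gamma$ and average over $(\xi_1,\xi_0)$. By \eqref{eq:avg}, the result is $Q(g-\gamma)_+\le\mu_1u+\mu_0v$. This proves (i).

\subsubsection{The construction}

The definition of $c$ gives
\begin{equation}\label{eq:c}
(m-1)(2c+1)\le(2m-1)c+m-1\le p .
\end{equation}
Let $X$ take values in $\mathcal X=\{0,\dots,2c\}$, with mass $(m-1)/p$ at each nonzero point and the remaining mass at $0$. By \eqref{eq:c}, every point of $\mathcal X$ has mass at least $(m-1)/p$. With $V$ uniform on $\{0,\dots,p-1\}$, let $Z$ and $T$ have the laws of
\[
(V-c)_+\qquad\text{and}\qquad\min\{V+c,\,p-1\}.
\]
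Their supports are $\mathcal Z=\{0,\dots,p-1-c\}$ and $\mathcal T=\{c,\dots,p-1\}$. Take $Y_1=X$ and $Y_0=-Z$, so that $\ITE=X+Z$, and let $Q$ be the law of $T$.

We start with an inequality for events. It uses only a $1/(m-1)$ share of the mass of $X$, which will let us apply it $m-1$ times.

\begin{proposition}\label{prop:event}
Let $A\subseteq\mathcal X$ be nonempty, and let $B\subseteq\mathcal Z$ and $S\subseteq\mathcal T$. If $(A+B)\cap S=\emptyset$, then
\[
Q(S)\le\frac{|\mathcal X\setminus A|}{p}+P(Z\notin B).
\]
\end{proposition}

\begin{proof}
The claim is immediate if $B$ or $S$ is empty, so assume neither is. For $x\in\mathcal X$, $z\in\mathcal Z$ and $t\in\mathcal T$, we have $|x+z-t|\le p-1$. Thus $A+B$ and $S$ remain disjoint modulo $p$. In particular, $A+B$ misses some residue. The sets $A,B,S$ lie in $\{0,\dots,p-1\}$, so Theorem~\ref{thm:cd} gives $|A|+|B|-1+|S|\le p$. Therefore
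\[
|\mathcal X\setminus A|+|\mathcal Z\setminus B|=p+c+1-|A|-|B|\ge|S|+c .
\]
The law $Q$ has mass $(c+1)/p$ at $p-1$ and mass $1/p$ at its other points, so $Q(S)\le(|S|+c)/p$. Finally, $P(Z\notin B)\ge|\mathcal Z\setminus B|/p$.
\end{proof}

Next we show that $Q\in\Om_m$. Let $h$ take at most $m$ values. After subtracting a constant, these are $0=\eta_0<\dots<\eta_L$ with $L\le m-1$. By linear programming duality, there are functions $u$ on $\mathcal X$ and $v$ on $\mathcal Z$ with
\[
h(x+z)\le u(x)+v(z),\qquad Eu(X)+Ev(Z)=U(h).
\]
Shift them by opposite constants so that $\min u=0$. Then $v\ge0$. For $t\in(\eta_{l-1},\eta_l)$, put
\[
A=\{x:u(x)<\eta_l-t\},\quad B=\{z:v(z)\le t\},\quad S=\{\delta\in\mathcal T:h(\delta)\ge\eta_l\}.
\]
The set $A$ is nonempty, and $h<\eta_l$ on $A+B$. Proposition~\ref{prop:event} gives
\[
Q(h>t)\le\frac1p\bigl|\{x:u(x)\ge\eta_l-t\}\bigr|+P(v(Z)>t).
\]
The integral of the first term on the right over $(\eta_{l-1},\eta_l)$ is at most $p^{-1}\sum_xu(x)$. Integrating and summing over $l=1,\dots,L$, we get
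\[
Qh\le\frac{m-1}{p}\sum_{x\in\mathcal X}u(x)+Ev(Z)\le Eu(X)+Ev(Z)=U(h).
\]

It remains to bound the distance. Direct summation gives
\[
ET-EZ=2c-\frac{c(c+1)}p,\qquad EX=\frac{(m-1)c(2c+1)}p .
\]
By \eqref{eq:c},
\begin{equation}\label{eq:means}
ET-EZ-EX=\frac cp\bigl(2p-(2m-1)c-m\bigr)\ge\frac cp\,(p-1).
\end{equation}
Let $g(\delta)=\min\{1,\delta_+/(p-1)\}$. Then $Qg=ET/(p-1)$, while $Rg\le(EX+EZ)/(p-1)$ for every $R\in\I$. Hence $Qg-Rg\ge c/p$, and \eqref{eq:easy} gives $d(Q,\I)\ge c/p$. The quantity $Qg-Rg$ is also the average over $[0,p-1]$ of the cdf of $R$ minus the cdf of $Q$, which proves the statement about cdfs. Lastly, $c\ge(p-3m+3)/(2m-1)$, so $c/p>1/(2m-1)-3/(2p)$. This proves (ii). \qed

\begin{remark}\label{rem:lovasz}
For finite supports, form the tripartite hypergraph with edges $(y_1,y_0,y_1-y_0)$ and vertex weights $\mu_1,\mu_0,Q$. If $Q\in\Om_2$, every vertex cover has weight at least $1$. The largest fractional matching has weight $1-d(Q,\I)$. \citet{lovasz} proved that the ratio of the minimum cover to the maximum fractional matching is at most $3/2$, which gives (i) for $m=2$. Our proof extends the threshold rounding behind that theorem to several levels. \citet{ahk} showed that $3/2$ is best possible for general tripartite hypergraphs, and the shape of our marginals for $m=2$ resembles their example. Their edges are defined by an inequality, whereas ours must solve an equation. This is why we need the Cauchy--Davenport theorem.
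\end{remark}

\begin{corollary}\label{cor:count}
Fix $\varepsilon\in(0,1)$. In the worst case over marginals on $\{0,\dots,n-1\}$, the number of bounds $Qh\le U(h)$ needed to force $d(Q,\I)\le\varepsilon$ for laws $Q$ on $\{1-n,\dots,n-1\}$ is $e^{\Theta(n)}$.
\end{corollary}

\begin{proof}
For the lower bound, use Theorem~\ref{thm:short} with $1-2/r>\varepsilon$ and $k=\lfloor n/r^3\rfloor$. For the upper bound, take $m$ with $1/(2m-1)\le\varepsilon$. The proof of Theorem~\ref{thm:main}(i) uses only functions with values in $\{0,\dots,m-1\}$, and there are $m^{2n-1}$ of these.
\end{proof}

\subsection{Does it help to know the ATE?}

The law constructed above has the wrong mean. In view of Proposition~\ref{prop:binary}, one might hope that the ATE, perhaps with bounds on the variance, would reduce the constant. It does not, even when the two arms have the same outcome distribution.

\begin{theorem}\label{thm:ate}
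Let $m,p,c$ be as in Theorem~\ref{thm:main}(ii). There are equal marginals $\mu_1=\mu_0$ on $\{0,\dots,2p\}$ and a law $Q^*\in\Om_m$, symmetric about zero, such that $d(Q^*,\I)\ge c/p$ and
\[
\inf_{R\in\I}R\phi\le Q^*\phi\le\sup_{R\in\I}R\phi\qquad\text{for every convex }\phi:\mathbb R\to\mathbb R .
\]
\end{theorem}

\begin{proof}
Let both marginals be the equal mixture of the laws of $X-2p$ and $-Z$. These two components have disjoint supports, each of diameter less than $p$. Let $Q^*$ be the equal mixture of the laws of $T-2p$ and $2p-T$.

Take any two joint distributions of $(X,Z)$. With probability $1/2$, use the first and set $(Y_1,Y_0)=(X-2p,-Z)$. Otherwise use the second and set $(Y_1,Y_0)=(-Z,X-2p)$. This gives the required marginals. If $h$ takes at most $m$ values, so do $t\mapsto h(t-2p)$ and $t\mapsto h(2p-t)$. Choose the two joint distributions to maximize the expectations of these two functions of $X+Z$. Since $Q\in\Om_m$ in the original example, we obtain $Q^*h\le U(h)$.

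For the distance, let $g$ be as above. Put $g^*(\delta)=g(2p-|\delta|)$ if $|\delta|\ge p$, and $g^*(\delta)=0$ otherwise. Define $w(x-2p)=x/(p-1)$ for $x\in\mathcal X$, and $w(-z)=z/(p-1)$ for $z\in\mathcal Z$. Then
\[
g^*(y_1-y_0)\le w(y_1)+w(y_0).
\]
Indeed, the left side is zero for two points in the same component, and is at most $g(x+z)$ otherwise. Thus $U(g^*)\le(EX+EZ)/(p-1)$, while $Q^*g^*=ET/(p-1)$. Now \eqref{eq:easy} and \eqref{eq:means} give $d(Q^*,\I)\ge c/p$.

Let $\phi$ be convex. The lower bound follows from Jensen's inequality, because $Y_1=Y_0$ is compatible with the marginals. For the upper bound, put $\psi(t)=\frac12\{\phi(t-2p)+\phi(2p-t)\}$. Then $Q^*\phi=E\psi(T)$, and it suffices to find a joint distribution with $E\psi(X+Z)\ge E\psi(T)$.

Realize $Z$ and $T$ as the stated functions of the same $V$. Since $P(X\le x)\ge(x+1)/p$ on $\mathcal X$, we can also arrange that $X\le V$. Put $W=X+Z$. Whenever $T<p-1$, we have $T-Z=\min\{V+c,2c\}\ge X$, that is, $W\le T$. The function $\psi$ is convex and symmetric about $2p$, so it has a subgradient $\kappa\le0$ at $p-1$. The function $\psi(t)-\kappa t$ is minimized at $p-1$ and is nonincreasing to the left of $p-1$. Hence $\psi(W)-\kappa W\ge\psi(T)-\kappa T$ in all cases. By \eqref{eq:means},
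\[
E\psi(W)-E\psi(T)\ge\kappa\,(EW-ET)\ge0 . \qedhere
\]
\end{proof}

\section{Contrasts of more than two potential outcomes}\label{sec:K}

In a trial with $K$ arms, an individual effect may be a linear contrast of $K$ potential outcomes with nonzero coefficients. For example, the interaction in a $2\times2$ factorial design has $K=4$. Absorbing the coefficients into the outcomes, we write the contrast as $X_1+\dots+X_K$ and define $\I$ and $\Om_2$ as before. Let $\Gamma_K$ be the supremum of $d(Q,\I)$ over all marginals on $\mathbb R$ and all $Q\in\Om_2$. Theorem~\ref{thm:main} says that $\Gamma_2=1/3$. This value is special to two arms.

\begin{theorem}\label{thm:K}
For every $K\ge2$ we have $\Gamma_K\le1/e$, with equality if and only if $K\ge6$. For $K=3,4,5$,
\[
\Gamma_K\ge\frac2K\Bigl(2-\sqrt{3-2\log(K/2)}\Bigr).
\]
\end{theorem}

The three lower bounds exceed $0.346$, $0.364$ and $0.3678$, while $1/e<0.3679$. The inequality $\Gamma_K\le1/e$ uses only Markov's inequality and a familiar calculation, the one behind the $1/e$ regret bound of \citet{bs}. The content of the theorem is the number of arms needed to reach it. The proof is in Appendix~\ref{app:K}.

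\section{Discussion of pointwise versus joint sharpness}\label{sec:disc}

\subsection{Numerical example}

Table~\ref{tab:ex} shows the construction of Theorem~\ref{thm:main} for $m=2$ and $p=7$, with $Y_0=4-Z$. The outcome is on a five-point scale.

\begin{table}[h]
\centering
\begin{tabular}{r|ccccc}
$y$&0&1&2&3&4\\ \hline
$7\,P(Y_1=y)$&3&1&1&1&1\\
$7\,P(Y_0=y)$&1&1&1&1&3
\end{tabular}

\medskip
\begin{tabular}{r|ccccccccc}
$\delta$&$-4$&$-3$&$-2$&$-1$&0&1&2&3&4\\ \hline
$7\,U(\{\delta\})$&3&2&3&4&5&4&3&2&1\\
$7\,Q(\{\delta\})$&0&0&1&1&1&1&3&0&0
\end{tabular}
\caption{Marginals, sharp upper bounds on the pmf, and a law $Q\in\Om_2$. The lower bounds on the pmf are all zero.}\label{tab:ex}
\end{table}

The law $Q$ obeys the sharp bounds on all $2^9$ events, so no valid prediction set undercovers under $Q$. Yet its distance from the identified set is at least $2/7$. Its mean is $4/7$ and the ATE is $-8/7$, so the event bounds do not even determine the sign of the average effect.

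\subsection{Further discussion}

Theorem~\ref{thm:main} gives a guarantee as well as a limit. Suppose that the expectation of a utility with values in $[0,1]$ is bounded by optimizing over $\Om_m$ in place of $\I$. Then each endpoint is off by at most $1/(2m-1)$, however many levels the outcome has. By Theorem~\ref{thm:short}, the pmf and cdf bounds alone carry no such guarantee with a constant below $1$.

Our lower bounds are worst-case statements, and particular marginals may behave much better. They also concern inequalities in the law of the ITE alone. For an outcome with $n$ levels, membership in $\I$ can be checked by a linear program in the $n^2$ joint probabilities. When several features of the ITE distribution matter at once, our results favor solving that program over combining separate bounds.

We have not determined $\Gamma_3$, $\Gamma_4$ or $\Gamma_5$ exactly, nor the worst case for $m\ge3$ cells with more than two arms.

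\begin{appendices}
\section{Proof of Theorem \ref{thm:K}}\label{app:K}

\subsection{The upper bound}

Let $Q\in\Om_2$. Take a continuous $g:\mathbb R\to[0,1]$ and functions $u_i\ge0$ as in Proposition~\ref{prop:dual}(b). Put $\beta=\sum_iEu_i(X_i)$ and $y(t)=Q(g>t)$. By that proposition, $\Gamma_K$ is the supremum of $Qg-\beta$ over all these choices and all marginals.

Suppose a Borel function $\phi\ge0$ and a constant $\kappa>0$ satisfy $\sum_i\phi(w_i)\ge\kappa$ whenever $w_i\ge0$ and $\sum_iw_i>t$. Since $y(t)\le U(\{g>t\})$, Markov's inequality gives
\begin{equation}\label{eq:markov}
\kappa\,y(t)\le\sum_iE\phi(u_i(X_i)).
\end{equation}
Taking $\phi(w)=w$ shows that $y(t)\le\beta/t$. Since $Qg=\int_0^1y(t)\,dt$,
\begin{equation}\label{eq:slack}
Qg-\beta=\frac1e-\int_0^{1/e}\bigl(1-y(t)\bigr)dt-\int_{1/e}^1\Bigl(\frac\beta t-y(t)\Bigr)dt\le\frac1e .
\end{equation}

\subsection{Why is the bound strict for $K\le5$?}

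Suppose that $K\le5$ and that $Qg-\beta\to1/e$ along a sequence of examples. Pass to a subsequence on which $\beta\to\beta^*\le1$. Both integrals in \eqref{eq:slack} have nonnegative integrands and tend to zero. Each $y$ is monotone, so $y(t)\to1$ on $(0,1/e)$ and $y(t)\to\beta^*/t$ on $(1/e,1)$. From $\beta\ge ty(t)$ we get $\beta^*>0$.

Set $s=0.37$, $\rho=0.01$ and $t=0.99$, and note that $s>1/e$. We apply \eqref{eq:markov} three times:
\begin{center}
\begin{tabular}{c|c|c}
$\phi(w)$&threshold&$\kappa$\\ \hline
$\min\{w,s\}$&$s$&$s$\\
$(w-\rho)_+$&$t$&$t-K\rho$\\
$\min\{w,\rho\}+(w-s)_+$&$s+\rho$&$2\rho$
\end{tabular}
\end{center}
The first two rows are immediate. For the third, let $w_1$ be the largest of the $w_i$, so that $w_1>(s+\rho)/5>\rho$. It contributes $\rho+(w_1-s)_+$. The others together contribute at least $\min\{\rho,s+\rho-w_1\}=\rho-(w_1-s)_+$.

The three functions add up to $2w$. Therefore
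\[
s\,y(s)+(t-K\rho)\,y(t)+2\rho\,y(s+\rho)\le2\beta .
\]
Passing to the limit and dividing by $\beta^*$ gives $K\ge2t/(s+\rho)>5.2$, a contradiction.

\subsection{The lower bounds}

Let $K\ge3$. Let each $X_i$ be uniform on $[0,1]$ with probability $2/K$, and be $0$ otherwise. The sum then has mean $1$. Define the continuous decreasing function
\[
f(t)=\begin{cases}1/t,&1\le t\le K/2,\\ 4(K-t)/K^2,&K/2\le t<K.\end{cases}
\]
We claim that $U(\{t\})\ge f(t)$.

\emph{Case 1: $t>K/2$.} Each $X_i$ lies in $[2t/K-1,1]$ with probability $f(t)$, and is conditionally uniform there. Make these $K$ events coincide. By Proposition~\ref{prop:mix}, we can make the sum equal to $t$ on the common event.

\emph{Case 2: $t\le K/2$.} Write $t=1+j/2+\varepsilon$ with an integer $0\le j\le K-3$ and $0\le\varepsilon\le1/2$. With probability $2\varepsilon$, select the intervals $[0,\varepsilon]$ and $[\varepsilon,1]$, and $j+1$ copies of $[0,1]$. Otherwise select two copies of $[\varepsilon,1]$ and $j$ copies of $[0,1]$. For either selection, Proposition~\ref{prop:mix} gives at most $K$ uniform variables with sum $t$. Averaged over the selection, their densities add up to $2+j+2\varepsilon=2t$ throughout $[0,1]$. Append zeros to obtain $K$ coordinates, and permute them at random. Each coordinate is now uniform on $[0,1]$ with probability $2t/K$, and zero otherwise. Use this vector with probability $1/t$, and the zero vector otherwise. The marginals are then correct, which proves the claim.

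For $1<b<K$, let $Q$ be the law on $[1,b]$ with $Q([t,b])=f(t)$. If a Borel set $S$ meets $[1,b]$, continuity of $f$ gives
\[
Q(S)\le\sup_{t\in S\cap[1,b]}f(t)\le U(S).
\]
Hence $Q\in\Om_2$. The mean of $Q$ is $1+\int_1^bf(t)\,dt$. Applying \eqref{eq:easy} with $g(\delta)=\min\{1,\delta_+/b\}$, we get
\[
d(Q,\I)\ge\frac1b\int_1^bf(t)\,dt .
\]
For $K\ge6$, take $b=e<K/2$, and the right side is $1/e$. For $b\ge K/2$, the right side is
\[
\frac4K-\frac{2b}{K^2}-\frac{3-2\log(K/2)}{2b}.
\]
For $K=3,4,5$, the choice $b=\frac K2\sqrt{3-2\log(K/2)}$ lies in $[K/2,K)$ and gives the stated bound. \qed
\end{appendices}

\end{document}
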